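# Quantifying the Spam Needed to Clear an MEV Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Wan, Moallemi, Robinson and Bachu showed that full revert protection lets a sequencer collect the whole value of an arbitrage opportunity, at the cost of a transaction from each of the $N$ searchers. We determine how far $T$ rounds of bidding can lower this cost. With symmetric searchers, every mechanism that always clears receives at least $S_T$ transactions in expectation. Here $S_T$ is explicit, and equals $1+\ln^{(T-1)}N+o(1)$ for fixed $T\ge2$, where $\ln^{(k)}$ is the $k$-fold logarithm. We construct an auction that attains this bound exactly in the common-value model, knowing $N$ but not the value. For any i.i.d. positive private values, its unique symmetric equilibrium is efficient, earns second-price revenue, and uses $S_T+o(1)$ expected transactions. For independent, non-identical values, every equilibrium of a two-round version keeps a $1-\delta$ share of second-price revenue and of optimal welfare, with at most $\ln(N/\delta)+5$ expected transactions. The term $\ln N$ is necessary, and so is independence. Throughout, values have finite means and searchers bid truthfully in the auction's second-price stage, which is weakly dominant.

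## 1 Introduction and Background

A sequencer that offers revert protection charges nothing for a failed transaction. Searchers then compete away the full value of a maximal extractable value (MEV) opportunity, but nothing stops all of them from bidding. A revert penalty thins the crowd, but sometimes leaves no bidder at all. So how many transactions does it take to be sure of selling the opportunity for what it is worth?

We show that the answer depends on the number of rounds, and that the sequencer can reach it without any knowledge of values.

### 1.1 Revert Protection and Spam

In the model of Zhu et al. [1], $N$ searchers compete for an opportunity of common value $V$ with base fee $g<V$. A loser pays a fraction $r_1$ of the base fee and a fraction $r_2$ of her priority fee. By their Theorem 3.3, the symmetric equilibrium has zero payoffs, and each searcher abstains with probability

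$$p^*=\left(\frac{r_1g}{V-g+r_1g}\right)^{1/(N-1)}.\tag{1}$$

Expected revenue is $(1-(p^*)^N)V$, and $(1-p^*)N$ transactions are submitted on average. They identify the tension between these two quantities as the main design trade-off.

Formula (1) also shows why the trade-off is hard to manage. The sequencer rarely knows $V$, and under any fixed penalty the number of transactions tends to $N$ as $V$ grows.

### 1.2 Our Contributions

- **An exact limit.** With i.i.d. values and symmetric strategies, every $T$-round mechanism that always clears needs $S_T$ expected transactions (Theorem 4.1). For $N=100$, one, two and three rounds need $100$, $5.50$ and $2.69$ transactions.
- **An auction that reaches it without knowing values.** Our *credit auction* sells a bidding credit in unprotected early rounds, then holds a revert-protected closing round. For i.i.d. positive values, its unique symmetric equilibrium is efficient and earns second-price revenue (Theorem 3.1). It meets the limit exactly for a common value, and up to $o(1)$ for fixed $T$ otherwise (Theorem 4.2).
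- **The optimal profit.** With a known common value and a processing cost $c\le g$ per transaction, we find the largest profit of any $T$-round mechanism in symmetric equilibrium (Theorem 4.3). The optimized penalty of [1] is the best one-round mechanism. For large $N$, each further round takes another logarithm of its overhead.
- **A guarantee for all equilibria.** For arbitrary independent values, two rounds give nearly second-price outcomes with $\ln N+O(1)$ expected transactions in every equilibrium (Theorem 5.1). The leading term is optimal even for searchers who coordinate, and correlated values can force $\Omega(\sqrt N)$ (Theorem 5.2).

The lower bounds are elementary. The main work is to make self-interested searchers adopt the right entry probabilities under a prior that the sequencer does not know.

### 1.3 Literature Review

Priority gas auctions were documented by Daian et al. [2]. Recent work analyzes equilibrium spam under particular sequencing rules [3, 4]. Anchuri, Felten and Mamageishvili [5] study flashblocks, which split a block into several auction rounds. These papers take the format as given, while we optimize over formats.

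The one-round case of Theorem 4.1 is essentially the optimal-entry calculation of Levin and Smith [6]. Bolton and Farrell [7] study duplication and delay under uncoordinated entry. Recursions like ours appear in timer-based selection for wireless networks [8], where incentives play no role.

The closest mechanism we know is Hirata's two-stage all-pay auction [9]. It favors early payments and thereby recovers revenue under complete information, without the seller knowing the values. Auctions of entry rights [10, 11, 12] also use a first stage, sometimes all-pay, to limit the number of finalists. Our objective counts first-stage bids too. In the Amsterdam auction [13], a premium encourages early bidding that sets a floor for a second stage. Anagnostides, Fotakis and Patsilinakos [14] reduce the communication of a second-price auction by calling on a sample of bidders, which a permissionless sequencer cannot do. To our knowledge, the equilibrium bounds on the total number of bids in Theorems 4.2 and 5.1 are new.

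## 2 Model

### 2.1 Auction Description

There are $N\ge2$ risk-neutral searchers. Searcher $i$ privately knows her value $v_i\ge0$, measured net of the base fee $g$. Values have finite means, and their joint law is common knowledge among searchers. The two highest values are $v_{(1)}\ge v_{(2)}$. The *common-value model* of [1] has $v_i=V-g>0$ for all $i$. As in [1], revenue includes the base fee.

In a **$T$-round mechanism**, searchers may send transactions in each of $T$ rounds. After each round the sequencer makes a public announcement, and a searcher who has sent nothing sees only these announcements. The sequencer may randomize, and may charge and allocate only to senders. The mechanism *clears* if it allocates the opportunity. We write $\mathsf{TX}$ for the number of transactions sent. A profile is *symmetric* if all searchers use the same strategy with independent private randomness.

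The **credit auction** has parameters $\delta\in(0,1]$ and $\varepsilon_1,\dots,\varepsilon_{T-1}\in(0,1)$.

1. **Opening rounds.** In round $t<T$, if nothing has yet been sent, any searcher may *open* by naming a floor $R>0$ and a sealed bid. She pays $\varepsilon_t\delta R$ whether or not she wins.
2. **The leader.** Once a round contains an opening, the one with the highest floor $R^*$ *leads*. The sequencer announces $R^*$, and the next round is the closing round. If nobody opens, round $T$ is the closing round, with $R^*=0$.
3. **Closing round.** Anyone may send a bid above $R^*$, with full revert protection.
4. **Settlement.** The leader's score is her bid plus the credit $\delta R^*$. Every other bid, from either stage, is its own score. The highest score wins if it exceeds $R^*$. The winner pays $g$ plus the larger of $R^*$ and the next score, less the credit if she is the leader.

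Equal floors are ordered by a tag in $[0,1]$ chosen by the sender, and then by independent lottery numbers. Tags matter only for the existence claim in Theorem 5.1. Equal scores are ordered arbitrarily.

### 2.2 Strategy Spaces and Payoffs

Given the floors, each searcher faces a price that does not depend on her bid. Truthful bidding is therefore weakly dominant, and additional transactions, under any identity, cannot help her.

An *equilibrium* of the credit auction will mean a Bayes–Nash equilibrium in which bids are truthful, openers send nothing further, and every other searcher sends one closing bid exactly when $v_i>R^*$. What remains to be chosen is when to open and with which floor. We write $R=0$ for not opening.

Let $Y$ be the highest value among a searcher's rivals, and $R'$ their highest floor. If she leads with floor $R$, her price net of $g$ is

$$\pi=\max(R,Y)-\delta R.\tag{2}$$

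Otherwise her price is a number $\pi=f$ determined by her rivals alone, with

$$\max(R',Y)\le f\le\max(R',Y)+\delta R'.\tag{3}$$

Her payoff is the gross payoff $(v-\pi)_+$ less her opening payment, if any.

## 3 Equilibrium

In this section $\delta=1$, and values are i.i.d. and positive. Write $v_i=v(x_i)$, where $v(\cdot)$ is nondecreasing and the *rank* $x_i$ is uniform on $(0,1)$. At atoms of the value distribution, the rank is completed by private randomization.

Let $X$ be the highest rival rank, so that $Y=v(X)$. For a rate $\varepsilon$, define

$$p=\varepsilon^{1/(N-1)},\qquad \Phi(x,R)=\mathbb E[\min(R,Y);\,X<x]-\varepsilon R .$$

Let $R(x)=0$ for $x\le p$. For $x>p$, let $R(x)$ be the unique positive root of $\Phi(x,\cdot)$.

**Theorem 3.1.** *Let $\delta=1$, and let values be i.i.d. and positive. The credit auction has a symmetric equilibrium, and all symmetric equilibria give the same joint law of value, opening round and floor. In this equilibrium:*

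- *In round $t$, a searcher of rank $x$ chooses floor $R(x)$, computed with $\varepsilon=\varepsilon_t$ and the value distribution conditional on silence so far. She stays silent with probability $p_t=\varepsilon_t^{1/(N-1)}$, whatever the prior.*
- *The auction always clears, and the winner has the highest value.*
- *Expected revenue is $g+\mathbb E[v_{(2)}]$, which is $V$ in the common-value model.*

To see why entry does not depend on the prior, consider a very small floor $R$. It costs $\varepsilon R$, and it saves a winner $R$ when nobody else opens. Both amounts are proportional to $R$, so the marginal opener is indifferent when her rivals are all silent with probability $\varepsilon$. In (1), by contrast, the marginal entrant weighs a fixed penalty against a prize that grows with $V$.

Competition for the credit then raises the floor until few searchers are left to bid in the closing round. With a common value $v$ we get $R(x)=vx^{N-1}/\varepsilon>v$ for $x>p$, so nobody is left.

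## 4 Implications for Sequencer Design

### 4.1 Mempool Usage

For $w\ge1$, define

$$\Psi(w)=\min_{p\in[0,1]}\{N(1-p)+wp^N\}=N-(N-1)w^{-1/(N-1)}.\tag{4}$$

The minimum is attained at $p^{N-1}=1/w$. Write $\Psi^k$ for the $k$-th iterate, and set

$$S_T=\Psi^{T-1}(N).$$

The inequalities $y-y^2/2\le1-e^{-y}\le y$ give

$$0\le 1+\ln w-\Psi(w)\le\frac{(\ln w)^2}{2(N-1)}.$$

Hence $S_T=1+\ln^{(T-1)}N+o(1)$ as $N\to\infty$, for fixed $T\ge2$.

| | $S_1$ | $S_2$ | $S_3$ | $S_4$ |
|---|---|---|---|---|
| $N=20$ | 20 | 3.77 | 2.28 | 1.81 |
| $N=100$ | 100 | 5.50 | 2.69 | 1.98 |
| $N=1000$ | 1000 | 7.88 | 3.06 | 2.12 |

*Table 1. Fewest expected transactions that guarantee clearing with symmetric searchers.*

**Theorem 4.1.** *For i.i.d. values, every $T$-round mechanism, every symmetric profile and every $w\ge1$,*

$$\mathbb E[\mathsf{TX}]+w\,\mathbb P(\text{no clearing})\ge\Psi^T(w).$$

*In particular, if the mechanism always clears, then $\mathbb E[\mathsf{TX}]\ge S_T$.*

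This bound holds even if the sequencer knows the prior and the searchers follow its instructions. The next theorem shows that it needs neither advantage.

**Theorem 4.2.** *Set $\delta=1$ and $\varepsilon_t=1/S_{T-t}$. In the symmetric equilibrium of the credit auction:*

- *In the common-value model, $\mathbb E[\mathsf{TX}]=S_T$ for every $V>g$.*
- *For any i.i.d. positive values,*

$$\mathbb E[\mathsf{TX}]\le S_T+\frac N{N-1}\sum_{t=1}^{T-1}\varepsilon_1\cdots\varepsilon_{t-1}H(\varepsilon_t),$$

*where $H(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)$. For fixed $T$, the added term tends to zero as $N\to\infty$.*

### 4.2 Sequencer Profit

As in Section 5 of [1], suppose that processing a transaction costs $c$. Profit is then the total paid by searchers less $c\cdot\mathsf{TX}$. Like their optimal penalty, the mechanism may now depend on $V$.

**Theorem 4.3.** *In the common-value model with $0<c\le g$, the largest expected profit over all $T$-round mechanisms and their symmetric Nash equilibria is*

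$$V-c\,\Psi^T(V/c).$$

For $T=1$ this is the profit of Scheme 1 of [1] at its optimal penalty, so no one-round format improves on that scheme. Their Theorem 5.3 favors Scheme 2, but it compares the revenue of Scheme 2 with the profit of Scheme 1. Once processing costs are deducted from both, Scheme 2 cannot be better.

More rounds do help. For large $N$ and $V/c=10^6$, the overhead is about $14.8c$ with one round, $3.7c$ with two, and $2.3c$ with three.

### 4.3 Discussion

A second round largely removes the trade-off in [1] between revenue and spam. Revert protection in the closing round guarantees a sale, and the unprotected opening round makes a crowded closing round rare.

The sequencer must know $N$, recognize which transactions compete, keep bids sealed, and commit to the rules. Charging the losing openers may use blockspace. Our bounds count the transactions of profit-seeking searchers, and do not address denial-of-service attacks.

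## 5 Extensions

We now let searchers have different value distributions and play any equilibrium. A credit can then distort the allocation, so we take $\delta<1$.

**Theorem 5.1.** *Let $T=2$, $\delta\in(0,1)$ and $\varepsilon_1=1/N$, and let values be independent. In every equilibrium of the credit auction:*

- *Almost surely, if $v_{(1)}>0$, the auction clears, the winner's value is at least $(1-\delta)v_{(1)}$, and she pays at least $g+(1-\delta)v_{(2)}$.*
- *$\mathbb E[\mathsf{TX}]\le\ln(N/\delta)+5$.*

*An equilibrium exists whenever the value distributions have finite support.*

The auction does not use the prior, so independence is needed only conditional on what all searchers commonly observe, such as an exchange price. The next result shows that the count is nearly optimal, and that some independence is required.

**Theorem 5.2.** *Let $N\ge3$ and $v_i\in\{0,1\}$. Consider any two-round mechanism and any profile, not necessarily symmetric or in equilibrium. Suppose that searchers of value $0$ send nothing, and that the mechanism clears whenever some value is $1$.*

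- *For some i.i.d. prior, every such mechanism and profile has $\mathbb E[\mathsf{TX}]\ge\ln N-\ln\ln N-1$.*
- *For some correlated prior, every such mechanism and profile has $\mathbb E[\mathsf{TX}]\ge\sqrt N/8$.*

We leave open whether three or more rounds give an iterated logarithm in every equilibrium for non-identical values.

## A Proofs

### A.1 A Lemma on Ties

**Lemma A.1.** *Let $T=2$. An action with floor $R\ge0$ earns at most the limit of the payoffs of floors decreasing to $R$. In equilibrium, almost surely, a searcher who shares the highest floor $R>0$ and has $v+\delta R>\max(R,Y)$ is the leader.*

*Proof.* By bounded convergence, the limit is the payoff from choosing $R$ and leading whenever $R'\le R$. This differs from the actual payoff only when $R'=R$ and she does not lead. In that case her price falls from $f\ge\max(R,Y)$ to $\max(R,Y)-\delta R$. This never hurts her, and it strictly helps if $R>0$ and $v+\delta R>\max(R,Y)$. At a best response, the strict case must have probability zero. ∎

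### A.2 Proof of Theorem 3.1

We first treat one opening round with rate $\varepsilon$. Let $W(v)=\mathbb E[(v-Y)_+]$ be the second-price payoff. We also prove the following fact, which drives the induction on rounds.

$(*)$ *Against the equilibrium, the best-response payoff of every value $v>0$, in the support or not, is $W(v)$.*

**The root.** The function $h(x,R)=\mathbb E[\min(1,Y/R);X<x]$ is continuous and nonincreasing in $R$. Since $Y>0$, it runs from $x^{N-1}$ to $0$, and it is strictly decreasing wherever it is below $x^{N-1}$. So $h(x,R)=\varepsilon$ has a unique solution $R(x)$ for $x\in(p,1]$.

The function $\Phi(x,\cdot)$ is positive on $(0,R(x))$ and negative above $R(x)$. Since $h$ is strictly increasing in $x$, so is $R(x)$ on $(p,1]$. For $x\le p$ we have $\Phi(x,R)\le R(x^{N-1}-\varepsilon)\le0$.

**Payoffs.** By (2), a leader's gross payoff is $(v-Y+\min(R,Y))_+$. This is at most $(v-Y)_++\min(R,Y)$, and falls short of it by at most $(Y-v)_+$. A non-leader's gross payoff lies in $[0,(v-Y)_+]$.

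Suppose the rivals' floors are nondecreasing in rank and have no positive atom. Then a floor $R>0$ leads exactly when $X<x_R$, where $x_R$ is the probability that a given rival's floor is below $R$. Its expected payoff therefore satisfies

$$U(v,R)\le W(v)+\Phi(x_R,R).\tag{5}$$

Equality holds if ranks below $x_R$ have values at most $v$ and ranks above $x_R$ have values at least $v$. Likewise $U(v,0)\le W(v)$, with equality if all openers have values at least $v$.

**Existence.** Let the rivals play $R(\cdot)$, and fix $R>0$. Every $x<x_R$ has $R(x)<R$, and hence $\Phi(x,R)\le0$. Letting $x\uparrow x_R$ and using (5) shows that no action earns more than $W(v)$.

By the equality conditions, the floor $R(x)$ earns exactly $W(v)$ whenever $\mathbb P(v_j<v)\le x\le\mathbb P(v_j\le v)$. This proves that $R(\cdot)$ is an equilibrium, and it proves $(*)$.

**Uniqueness.** Take any symmetric equilibrium.

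*Step 1: there is no atom at a positive floor.* Suppose there is one at $R$. With positive probability, all searchers choose $R$ and have values in one interval of length less than $R$. Each then has $v+R>\max(R,Y)$, so by Lemma A.1 they all lead, which is impossible.

*Step 2: floors increase with values.* Suppose that, for some $z,\rho>0$, both $B=\{v<z,R>\rho\}$ and $C=\{v>z,R<\rho\}$ have positive probability. Shrink $B$, keeping positive probability, so that its values lie in an interval of length less than $\rho$. Choose best-responding pairs $(v_H,R_H)\in C$ and $(v_L,R_L)\in B$ such that $B\cap\{R<R_L\}$ has positive probability. Step 1 makes this possible.

Let $\pi_H$ and $\pi_L$ be the prices faced with floors $R_H$ and $R_L$. Since $\delta=1$ and $R_H<R_L$, (2) and (3) give $\pi_L\le\pi_H$. The function $\varphi(\pi)=(v_H-\pi)_+-(v_L-\pi)_+$ is nonincreasing, and strictly decreasing on $[v_L,v_H]$. Adding the two best-response inequalities gives

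$$\mathbb E[\varphi(\pi_L)-\varphi(\pi_H)]\le0,$$

where the integrand is nonnegative.

With positive probability, all rivals lie in $B$ and have floors below $R_L$. Then $\pi_L<Y<v_H$. Also, $\pi_H$ is at least the leading rival's value plus $\rho$, which exceeds both $v_L$ and $Y$. The integrand is then positive, a contradiction.

So the support of $(v,R)$ has no two points in reverse order, and we may write the floor as a nondecreasing function $\rho(x)$ of rank.

*Step 3: $\rho=R(\cdot)$.* Put $D(x)=\Phi(x,\rho(x))$. By the equality conditions, rank $x$ earns $W(v(x))+D(x)$. Take best-responding ranks $x<x'$. If either imitates the other, the pointwise payoff bounds behind (5) are tight outside the event $x<X<x'$. On that event they are slack by at most $v(x')-v(x)$. The same is true when the imitated floor is $0$. Since neither imitation is profitable,

$$|D(x')-D(x)|\le\big(v(x')-v(x)\big)\,\mathbb P(x<X<x').$$

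Summing over ever finer partitions shows that $D$ equals a constant $\kappa$ almost everywhere.

Ranks below $p$ have $D\le0$, so $\kappa\le0$. Equilibrium payoffs are nonnegative, and $W(v(x))\le v(x)x^{N-1}\to0$ as $x\to0$, so $\kappa\ge0$. Thus $D=0$ almost everywhere.

For $x<p$ this forces $\rho(x)=0$. For $x>p$ it forces $\rho(x)\in\{0,R(x)\}$. If $\rho(x)=0$ for such an $x$, then no lower rank opens. Any floor $R\in(0,R(x))$ would then earn at least $W(v(x))+\Phi(x,R)>W(v(x))$. Hence $\rho=R(\cdot)$ almost everywhere.

**Several opening rounds.** We prove existence, uniqueness and $(*)$ by induction on the number of opening rounds.

Suppose the first round is silent with positive probability in a symmetric equilibrium. Conditional on silence, values are again i.i.d., and play is a symmetric equilibrium of the shorter auction. By $(*)$, the best continuation payoff of any value is its conditional second-price payoff, just as if the closing round came next. If instead silence has probability zero, the continuation affects no unilateral deviation.

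In both cases, first-round play is an equilibrium of the auction with one opening round, and so is given by $R(\cdot)$. Conversely, the same payoff identity shows that $R(\cdot)$, followed by the shorter auction's equilibrium, is an equilibrium satisfying $(*)$.

**Outcome.** A leader has the highest rank, and wins. If nobody opens, a second-price auction is held. Welfare and all interim payoffs thus equal those of the second-price auction, and so does expected revenue. ∎

### A.3 Proof of Theorem 4.1

Condition on the sequencer's randomness. This fixes the announcements made while nobody has sent anything. Let $\theta_i\in\{1,\dots,T,\infty\}$ be the first round in which searcher $i$ would send, given those announcements. The $\theta_i$ are i.i.d. Put $p_t=\mathbb P(\theta_i>t\mid\theta_i\ge t)$, chosen arbitrarily if the condition has probability zero.

Everyone attaining $\min_i\theta_i\le T$ does send. If all $\theta_i$ are infinite, the mechanism cannot clear. Therefore

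$$\mathbb E[\mathsf{TX}]+w\,\mathbb P(\text{no clearing})\ge\sum_{t=1}^T\Big(\prod_{s<t}p_s^N\Big)N(1-p_t)+w\prod_{t=1}^Tp_t^N.\tag{6}$$

The right side is $L_1$, where $L_{T+1}=w$ and $L_t=N(1-p_t)+p_t^NL_{t+1}$. Since $\Psi$ is increasing and maps $[1,\infty)$ into itself, (4) gives $L_1\ge\Psi^T(w)$. Now average over the sequencer's randomness.

For the last claim, let $w\to\infty$, so that $\Psi(w)\to N$. ∎

### A.4 Proof of Theorem 4.2

Opening round $t$ is reached with probability $\prod_{s<t}p_s^N$, and then has $N(1-p_t)$ expected openings. If all opening rounds are silent, $N$ closing bids follow. Since $p_t$ attains the minimum in (4) for $w=S_{T-t}$, these transactions total exactly $S_T$ in expectation.

It remains to count closing bids that follow an opening. In the common-value model there are none, because every positive floor exceeds the value.

In general, condition on reaching a round with rate $\varepsilon$, and on the highest rank being $x>p$. Put $u=x^{N-1}$. The equation $h(x,R(x))=\varepsilon$ implies

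$$\mathbb P(Y>R(x)\mid X<x)\le\varepsilon/u.$$

The rivals are conditionally independent. If each exceeds the floor with probability $q$, then $(1-q)^{N-1}\ge1-\varepsilon/u$. So the expected number of closing bids is at most $(N-1)q\le-\ln(1-\varepsilon/u)$.

The highest rank has law $Nx^{N-1}dx\le\frac N{N-1}du$, and

$$\int_\varepsilon^1\ln\frac u{u-\varepsilon}\,du=H(\varepsilon).$$

Summing over rounds and using $p_s^N\le\varepsilon_s$ gives the bound. For fixed $T\ge2$, the sum is at most $H(\varepsilon_1)+T\varepsilon_1$, and $\varepsilon_1=1/S_{T-1}\to0$. ∎

### A.5 Proof of Theorem 4.3

A searcher can secure zero by staying silent, so expected payments are at most $V\,\mathbb P(\text{clearing})$. Theorem 4.1 with $w=V/c$ then bounds the profit by $V-c\Psi^T(V/c)$.

To attain the bound, use the credit auction with $\delta=1$ and $\varepsilon_t=1/\Psi^{T-t}(V/c)$, with one change. If all opening rounds are silent, round $T$ runs the auction of [1] with

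$$r_1=\frac{c(V-g)}{(V-c)g}\le1.$$

By (1), that auction has a symmetric equilibrium with zero payoffs and $(p^*)^{N-1}=c/V$. Second-price payoffs are also zero, so the opening strategies of Theorem 3.1 remain in equilibrium.

All payoffs are zero, so expected payments equal $V\,\mathbb P(\text{clearing})$. The auction clears whenever anyone sends, and no closing bid follows an opening, so (6) is an equality. Finally, each $p_t$ attains the corresponding minimum in (4). ∎

### A.6 Proof of Theorem 5.1

Write $\varepsilon=1/N$, and let $R_j$ be the floor of searcher $j$.

**Welfare and revenue.** An opener with $v\le(1-\delta)R$ gains nothing from leading, and would do strictly better by not opening. So the leader's score lies strictly between $R^*$ and $v/(1-\delta)$. If nobody opens, every positive value bids. Hence the auction clears when $v_{(1)}>0$.

Searchers who send nothing have values at most $R^*$, so the winning score is at least $v_{(1)}$. The winner's value is at least $1-\delta$ times her score. Her price is at least

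$$\max(R^*,Y)-\delta R^*\ge(1-\delta)Y\ge(1-\delta)v_{(2)}.$$

**Openings.** Let $o_j=\mathbb P(R_j>0)$, and assume that these are not all zero. Order the pairs $(R,v)$ with $R>0$ lexicographically. Let $\nu$ be the sum over searchers of the laws of their pairs, restricted to $R>0$.

Fix $\gamma>0$. The pairs with $\nu$-mass at most $\gamma$ strictly below them form a set of positive $\nu$-measure. Indeed, if the lowest floor in the support carries no mass, take floors just above it. Otherwise take that floor, with values at or just above the lowest value occurring with it.

So some searcher $i$ has a best-responding pair $(R,v)$ for which the probability that a rival opens with a smaller pair is at most $\gamma$. We choose the pair, and its tag, so that Lemma A.1 also holds conditionally on them. Compared with not opening, her gross payoff changes only when she leads. There are three cases.

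- If no rival opens, she gains at most $\delta R$.
- If some rival opens with a smaller pair, she gains at most $2\delta R$, by (2) and (3).
- Otherwise some rival $k$ has floor $R$ and value $v_k\ge v$. If $v+\delta R>\max(R,Y)$, the same condition holds for $k$, and Lemma A.1 would make $k$ the leader. So she almost surely gains nothing in this case.

Opening costs $\varepsilon\delta R$, so $\prod_{j\ne i}(1-o_j)+2\gamma\ge\varepsilon$. Letting $\gamma\to0$, we find some $i$ with $\prod_{j\ne i}(1-o_j)\ge\varepsilon$. Therefore

$$\sum_jo_j\le1+\ln(1/\varepsilon).\tag{7}$$

**Closing bids.** We claim that, for every $z>0$,

$$\mathbb P(R^*<z)>2\varepsilon\quad\Longrightarrow\quad\sum_j\mathbb P(R_j<z,\ v_j\ge z)\le1+\ln(2/\delta).\tag{8}$$

Assume that the premise holds and the sum is positive. Condition each searcher on $R_j<z$, which preserves independence. Let $\bar v\in[z,\infty]$ be the largest essential supremum of the conditional values. Choose a searcher $i$ attaining it, taking one with an atom at $\bar v$ if possible. Then $i$ has best-responding pairs with $R<z\le v$ for which $\mathbb P(Y\le v\mid R'<z)$ is arbitrarily close to $1$.

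Let her deviate to a floor $z'\in(R,z)$ that is not an atom of $R'$. If $R'>z'$, her price is unchanged. If $R'<z'$, her old price was at least $\pi_0=\max(R,Y)-\delta R$, whether or not she led. Her new price is

$$\pi_1=\max(z',Y)-\delta z'\le\pi_0-(z'-R)\big(\delta-\mathbf 1\{Y<z\}\big).$$

When $Y\le v$ we have $\pi_0\le v$, so her gross gain is at least $\pi_0-\pi_1$. When $Y>v$ we have $\pi_1\le\pi_0$, so her gross gain is nonnegative. The deviation costs $\varepsilon\delta(z'-R)$ and is not profitable. Hence

$$\delta\,\mathbb P(R'<z',\,Y\le v)-\mathbb P(R'<z',\,Y<z)\le\varepsilon\delta.$$

Let $z'\uparrow z$, and then pass to the limit along the chosen pairs. This gives

$$\mathbb P(R'<z)\,\big(\delta-\mathbb P(Y<z\mid R'<z)\big)\le\varepsilon\delta .$$

Since $\mathbb P(R'<z)>2\varepsilon$, we obtain $\mathbb P(Y<z\mid R'<z)\ge\delta/2$. By independence,

$$\sum_{j\ne i}\mathbb P(v_j\ge z\mid R_j<z)\le\ln(2/\delta),$$

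which proves (8).

The transaction bound is trivial for $N=2$, so let $N\ge3$. Then $z_0=\inf\{z>0:\mathbb P(R^*<z)>2\varepsilon\}$ is finite, and $\mathbb P(R^*<z_0)\le2\varepsilon$. Letting $z\downarrow z_0$ in (8) shows that the expected number of non-openers with value above $z_0$ is at most $1+\ln(2/\delta)$. Only they send closing bids when $R^*\ge z_0$. Together with (7), this gives

$$\mathbb E[\mathsf{TX}]\le\big(1+\ln N\big)+2\varepsilon N+\big(1+\ln(2/\delta)\big)<\ln(N/\delta)+5.$$

**Existence.** We take a limit of finite games and use the tags to record how near-ties were resolved, in the spirit of [15]. Let $K>0$ be such that $\varepsilon\delta K$ exceeds every value. Floors of $K$ or more are then worse than not opening.

Restrict floors to the multiples of $K/n$ in $[0,K]$, and break ties by uniform lottery numbers $\xi_j$. This finite game has an equilibrium. Let $G_n$ be the average of the $N$ distribution functions of its floors, and define tags by

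$$\tau_j=G_n(R_j-)+\xi_j\big(G_n(R_j)-G_n(R_j-)\big).$$

The tags' laws average to the uniform law, so each has density at most $N$. Almost surely, the tags order the searchers in the same way as the floors and lottery do. If all floors are zero, calling someone the leader changes no payoff.

Pass to a subsequence along which the law of each $(v_j,R_j,\tau_j)$ converges weakly. The limiting tags are atomless. The open event $\{\tau_j>\tau_k,\ R_j<R_k\}$ keeps probability zero, so the largest tag still leads. Payoffs computed by that rule are bounded and continuous away from tag ties. Hence each type's equilibrium payoff converges to its payoff in the limit profile.

Now consider a floor $R\in(0,K)$ that is not an atom of any limiting floor distribution. The payoffs of the nearest grid floors converge to the payoff of $R$, so $R$ is not a profitable deviation. By Lemma A.1, every other action with floor below $K$ earns at most a limit of such payoffs. The limit profile is therefore an equilibrium. ∎

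### A.7 Proof of Theorem 5.2

Fix all randomness other than the values. Let $k$ be the number of searchers who would send in round one if their value were $1$. After a silent first round, each of the others must send if her value is $1$, because under both priors below she may be the only such searcher. So if values are independently $1$ with probability $q$, the expected count is at least

$$qk+(1-q)^kq(N-k).\tag{9}$$

**Independent values.** Take $q=1/\ln N$. Put $\ell=-\ln(1-q)$ and $\lambda=\ell k$, and note that $q\le\ell\le q/(1-q)$. Then (9) equals

$$\frac q\ell\big(\lambda+\ell Ne^{-\lambda}-\lambda e^{-\lambda}\big)\ge\frac q\ell\Big(1+\ln(\ell N)-\frac1e\Big)\ge(1-q)\ln(qN)\ge\ln N-\ln\ln N-1.$$

**Correlated values.** With probability $1/2$, let all values be $1$. Otherwise draw them independently with $q=N^{-1/2}$.

If $k\ge\sqrt N/2$, the first case contributes at least $\sqrt N/4$. If $k<\sqrt N/2$, then $(1-q)^k\ge1/2$ and $N-k\ge N/2$, so by (9) the second case contributes at least $\sqrt N/8$.

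Averaging over the fixed randomness proves both claims. ∎
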